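# Unsafe Sets That Rule Out Incremental Exponential Stability Under Vanishing Control, With a Sharp Threshold for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vanishing input that keeps a contractive system out of an unsafe set also brings it to its equilibrium. We ask whether the input can be chosen to preserve incremental exponential stability (IES). We consider fully actuated systems that are contractive in the Euclidean norm, a ball of initial conditions, and a vanishing amplitude bound under which the task is strictly feasible. We add an explicit reserve to this bound and, for linear dynamics in dimension at least three, find its critical coefficient: the eigenvalue spread of the symmetric part of the system matrix. At this value, some safe controller leaves the closed loop contracting. Below it, there are static unsafe sets, avoidable with clearance $\tau$, for which every safe locally Lipschitz controller within the bound has overshoot exponential in $1/\tau$. There is also a static unsafe set, with the equilibrium on its boundary, for which no such controller is IES. If unsafe sets may move, then in every dimension at least two, the only smooth contractive fields that never need a reserve are linear with scalar symmetric part.

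**Keywords:** Contractivity, safe control, input constraints, lower bounds, braids.

## I. Introduction

Contraction theory compares trajectories with one another, and it gives explicit bounds on the effect of inputs [2], [3]. Oliveira, Honarpisheh, Bozdag and Sznaier [1] recently separated two such effects. If a perturbation of a contractive system vanishes in amplitude, the perturbed trajectories converge to nominal ones. If the logarithmic norm of its Jacobian is also controlled, for instance through a bounded integral, the perturbed system is incrementally exponentially stable (IES). Their safety filter steers a ball of initial conditions around an unsafe set, and it enforces only the amplitude condition. This leaves open whether a better design could always achieve IES as well.

Earlier work does not answer this question. Modulations [4] and changes of coordinates [5] avoid obstacles while preserving contraction in a modified metric, but they do not address a prescribed vanishing bound on the input. The input authority needed for invariance is quantified in [6], without incremental stability. Topological arguments can exclude continuous motion planners or safe feedbacks altogether [7], [8], [9]. They do not apply here, because a safe continuous feedback is assumed to exist.

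In this letter, we show that the answer depends on how unevenly the nominal system contracts. Throughout, the norm is Euclidean, the system is fully actuated, and the task is strictly feasible. If all nominal contraction rates lie between $c$ and $\bar c$, an amplitude reserve with coefficient $\bar c-c$ suffices to obtain a safe and contracting closed loop (Theorem 1). If two rates at one point differ by more than the available coefficient, then for a small ball and a proportionally small amplitude bound, a suitable unsafe set forces exponentially large overshoot, or excludes IES entirely (Theorem 2). This set moves in general, and it is static under a transversality condition. The two thresholds coincide for linear systems, with static sets when $n\ge3$, and for the nonlinear example of [1], with moving sets.

The lower bound uses the three-rod stirring protocol of Boyland, Aref and Stremler [10], which stretches material lines exponentially, as a taffy puller does [11]. That fact concerns a line already caught between the rods. A controller could shrink the ball before the rods arrive, or withdraw its ends later. Our contribution is to build an unsafe set that prevents both escapes and remains avoidable, and to identify the amplitude at which this stops being possible.

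## II. Preliminaries

Let $n\ge2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $B(x,r)$ for a closed ball, and $a_+=\max\{a,0\}$. The logarithmic norm $\mu(A)$ is the largest eigenvalue of $(A+A^\top)/2$. We consider

$$\dot x=f(x)+\delta(x,t),\qquad x(0)\in\mathcal X_0=B(x_0,r). \tag{1}$$

A *controller* is a continuous map $\delta$ that is locally Lipschitz in $x$. This includes the inputs $\delta=g(x)u(x,t)+l(t)$ of [1]. The controllers that we construct use $g=I$. The solution of (1) from $x$ is $\varphi(t;x)$, the flow of $f$ is $\Phi_t$, and $x_c(t)=\Phi_t(x_0)$.

**Assumption 1.** The field $f$ is smooth, $f(0)=0$, and the symmetric part $\Sigma(x)$ of $\nabla_xf(x)$ satisfies $\Sigma(x)\preceq-cI$ on $\mathbb R^n$ for some $c>0$.

This assumption holds throughout. We also fix a smooth, odd, nondecreasing function $\psi$ that is the identity near $0$ and equals $1$ on $[1,\infty)$.

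### A. Safety and Incremental Stability

**Definition 1.** An *envelope* is a continuous function $\gamma:[0,\infty)\to(0,\infty)$ that tends to zero. An *unsafe set* is an open set $\mathcal U\subset\mathbb R^n\times[0,\infty)$. It is *static* if its time slices $\mathcal U_t$ coincide. An *instance* is a triple $(\mathcal X_0,\gamma,\mathcal U)$.

Every open set equals $\{h_U<0\}$ for some smooth $h_U$, so the static unsafe sets are those of [1].

**Definition 2.** A controller is *safe* if $(\varphi(t;x),t)\notin\mathcal U$ for all $x\in\mathcal X_0$ and $t\ge0$. It is *strictly safe* if these points avoid $\overline{\mathcal U}$, and it has *clearance* $\tau$ if $\operatorname{dist}(\varphi(t;x),\mathcal U_t)\ge\tau$ throughout. A *witness* is a strictly safe controller with $|\delta(x,t)|\le b(t)<\gamma(t)$ for some continuous $b$. An instance that has a witness is *strictly feasible*.

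**Definition 3.** For $k\ge0$, a controller is *$k$-admissible* if

$$|\delta(x,t)|\le\gamma_k(t):=\gamma(t)+k\,e^{-ct}\Big(r-\int_0^t\gamma\Big)_+ . \tag{2}$$

The second term is the *reserve*. The case $k=0$ is the original amplitude bound. For a $k$-admissible controller, the standard input estimate [3] reads

$$|\varphi(t;x)-\Phi_t(y)|\le e^{-ct}|x-y|+\int_0^te^{-c(t-t')}\gamma_k(t')\,dt'. \tag{3}$$

Taking $y=0$ shows that all trajectories from $\mathcal X_0$ converge to the origin, uniformly over these controllers.

**Definition 4.** Let $\Lambda(t)$ be the Lipschitz constant of $\varphi(t;\cdot)$ on $\mathcal X_0$. The closed loop is *IES from $\mathcal X_0$ with overshoot $K$* if $\Lambda(t)\le Ke^{-c't}$ for some $c'>0$ and all $t\ge0$.

This property follows from IES in the sense of [1] on any forward-invariant set containing $\mathcal X_0$, so our lower bounds apply to that notion too. If $\delta$ is $C^1$ in $x$, Coppel's inequality gives the estimate behind [1, Proposition 1]:

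$$\Lambda(t)\le\exp\Big(-ct+\int_0^t\sup_x\mu(\nabla_x\delta(x,t'))\,dt'\Big). \tag{4}$$

## III. Contraction Via an Amplitude Reserve

We first identify a ball that every controller must cover. If the controller is safe, this ball is free of obstacles.

**Lemma 1.** Assume $\Sigma(x)\succeq-\bar cI$ on $\mathbb R^n$ and $|\delta(x,t)|\le b(t)$ with $b$ continuous. Let $\dot R_b=-\bar cR_b-b$ and $R_b(0)=r$. Then $B(x_c(t),R_b(t))\subset\varphi(t;\mathcal X_0)$ as long as $R_b(t)\ge0$.

*Proof.* Along any solution, $D=|x-x_c|$ satisfies $\dot D\ge-\bar cD-b$ almost everywhere. Hence $e^{\bar ct}(D-R_b)$ is nondecreasing. A solution that lies in the ball at time $t$ therefore lies in the corresponding ball at all earlier times. It extends back to time $0$ and starts in $\mathcal X_0$. ∎

The next proof is a funnel construction, in the spirit of [12]. It shrinks $\mathcal X_0$ inside the ball of Lemma 1 and then follows one trajectory of the witness.

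**Theorem 1.** Assume $-\bar cI\preceq\Sigma(x)\preceq-cI$ on $\mathbb R^n$, and let $k\ge\bar c-c$. Every strictly feasible instance has a strictly safe $k$-admissible controller, smooth in $x$, with $\mu(\nabla_x\delta)\le0$ everywhere. Its closed loop is infinitesimally contracting with rate $c$, and hence IES with overshoot $1$.

*Proof.* Let $\delta_w$ be a witness with bound $b$. Define $R_\gamma$ as in Lemma 1 with $\gamma$ in place of $b$, and let $T\in(0,\infty]$ be its first zero. Then $R_\gamma<R_b$ for $t>0$, and

$$R_\gamma(t)\le e^{-ct}\Big(r-\int_0^t\gamma\Big)_+ . \tag{5}$$

Define a reference trajectory and a feedforward input by

$$\dot q=f(q)+l(t),\qquad l(t)=\chi_0(t)\,\delta_w(q(t),t),\qquad q(0)=x_0.$$

If $T=\infty$, take $\chi_0=0$. Otherwise, let $\chi_0$ vanish on $[0,T]$, increase continuously to $1$ on $[T,T']$, and equal $1$ afterwards. Since $R_b(T)>0$, we can choose $T'$ so close to $T$ that $|q-x_c|<R_b$ on $[T,T']$. By Lemma 1, $q(t)$ lies in the witness image of $\mathcal X_0$ up to time $T'$. After $T'$ it solves the witness closed loop. Thus $(q(t),t)\notin\overline{\mathcal U}$ for all $t$.

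Choose a positive, continuous, nonincreasing function $m_0$ that is smaller than both $\gamma-b$ and $\operatorname{dist}((q(t),t),\overline{\mathcal U})$. Set

$$R_*(t)=\int_t^\infty e^{-t'}m_0(t')\,dt',\qquad R=\max\{R_\gamma,R_*\},\qquad \beta=\gamma_k-|l|.$$

The balls $B(q(t),R(t))$ avoid $\overline{\mathcal U}$. This follows from Lemma 1 where $R=R_\gamma$, and from $R_*\le m_0$ elsewhere. Moreover,

$$\dot R\ge-cR-\beta\quad\text{almost everywhere}. \tag{6}$$

Indeed, where $R=R_\gamma$ we have $l=0$, and (6) follows from (5). Elsewhere, $\dot R\ge-(\gamma-b)\ge-\beta$.

Let $\operatorname{sat}(y)=\psi(|y|)\,y/|y|$, and define

$$\delta(x,t)=l(t)-\beta(t)\operatorname{sat}\Big(\frac{x-q(t)}{R(t)}\Big).$$

Then $|\delta|\le\gamma_k$. The Jacobian of $\operatorname{sat}$ is symmetric and positive semidefinite, so $\mu(\nabla_x\delta)\le0$. Finally, $D=|x-q|$ satisfies $\dot D\le-cD-\beta$ whenever $D\ge R$. By (6), trajectories from $\mathcal X_0$ remain in $B(q(t),R(t))$. ∎

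## IV. Loss of IES Via Braided Obstacles

### A. A Stretching Estimate

Let $\xi=(\xi_1,\xi_2)$ denote a point of the plane, and let

$$E=\{(0,\tfrac14),\,(0,-\tfrac14),\,(0,-\tfrac34)\}.$$

Exchange the lower two points by a half turn about their midpoint. Then exchange the upper two by a half turn in the opposite direction. Using cutoffs, realize this motion by a smooth field $w(\xi,\theta)$ that is $1$-periodic in $\theta$ and zero for $|\xi|\ge1$, and whose flow $h_\theta$ translates the discs of radius $1/8$ about the three points. Put

$$E_\theta=h_\theta(E),\qquad W=\{(\xi,\theta):\theta\ge0,\ \xi\notin E_\theta\},\qquad \lambda=\frac{3+\sqrt5}{2}.$$

Note that $E_\theta\subset\{|\xi|\le3/4\}$.

The following lemma is a version of the classical invariant transverse measure of this braid [10], [11]. We include a proof because we need it for paths whose endpoints move.

**Lemma 2.** There is a function $\mathcal I\ge0$ on paths in $W$ with the following properties.

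1. It is invariant under reversal and under homotopies with fixed endpoints, and it is subadditive under concatenation.
2. For some $C_0$ and every Lipschitz path $\alpha$,
$$\mathcal I(\alpha)\le C_0\int_{\alpha\cap\{|\xi|<1\}}\lambda^{-\theta}\,(|d\xi|+|d\theta|).$$
3. The diameter from $(-1,0)$ to $(1,0)$ at $\theta=0$ has $\mathcal I=2$.

*Proof.* Let $P=\mathbb R^2\setminus E$, with base point $(-1,0)$. Its fundamental group is free on the standard clockwise loops $g_1,g_2,g_3$ about the punctures, numbered from the top. The unit circle represents $g_1g_2g_3$. With the appropriate direction of turning, Artin's formulas [13] show that $h=h_1$ induces

$$h_*:\quad g_1\mapsto g_1g_2g_1^{-1},\qquad g_2\mapsto g_3,\qquad g_3\mapsto g_3^{-1}g_1g_3.$$

Let $\rho$ be the homomorphism that sends $g_j$ to the reflection of $\mathbb R$ about $a_j$, where $(a_1,a_2,a_3)=(1,\,2-\lambda,\,1-\lambda)$. Then $\rho(g_1g_2g_3)$ is the reflection about $a_1-a_2+a_3=0$. Since $\lambda^2=3\lambda-1$, the reflections $\rho(h_*g_j)$ have centers

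$$(2a_1-a_2,\ a_3,\ 2a_3-a_1)=\lambda\,(a_1,a_2,a_3).$$

Thus $\rho(h_*g)(\lambda z)=\lambda\,\rho(g)(z)$ for every $g$ and every $z\in\mathbb R$.

Call a function $v$ on the universal cover $\tilde P$ *equivariant* if $v(gy)=\rho(g)v(y)$. Let $Z\subset P$ be the union of $\{|\xi|\ge1\}$ and the three punctured discs of radius $1/8$. Each component over $Z$ has a cyclic stabilizer, whose generator acts through $\rho$ as a reflection. An equivariant function that is constant on such a component must equal the center of that reflection. Assign these constants over a neighborhood of $Z$. Over other small discs, assign a constant on one sheet and extend equivariantly. A partition of unity on $P$ then gives a smooth equivariant $v_0$ that is locally constant over $Z$.

Let $\tilde h$ be the lift of $h$ that fixes the lifted base point. The functions $v_j=\lambda^{-j}v_0\circ\tilde h^j$ are equivariant and locally constant over $Z$, so they all agree there. The map $(y,\theta)\mapsto(h_\theta(y),\theta)$ identifies $P\times[0,\infty)$ with $W$. On its universal cover, define

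$$v(y,j+t)=(1-t)v_j(y)+t\,v_{j+1}(y),\qquad j=0,1,\dots,\quad 0\le t\le1.$$

Let $\mathcal I(\alpha)$ be the absolute change of $v$ along a lift of $\alpha$. This does not depend on the lift, because $\rho$ acts by isometries. Property 1 follows.

For the same reason, the norm of the gradient of $v$ in the coordinates $(\xi,\theta)$ descends to $W$, with one-sided derivatives at integer $\theta$. It vanishes for $|\xi|\ge1$ and near $E_\theta$, so it is bounded for $0\le\theta\le1$. The identity $v(y,\theta+1)=\lambda^{-1}v(\tilde hy,\theta)$ shows that it is divided by $\lambda$ in each period. This proves property 2.

Finally, $v$ is $0$ at the lifted base point, so $\mathcal I(g_1)=|\rho(g_1)(0)|=2$. The loop $g_1$ consists of the upper unit semicircle, along which $v$ is constant, and the diameter. This proves property 3. ∎

### B. The Lower Bound

**Definition 5.** A *frame* at $x_0$ is an orthonormal pair $\nu_1,\nu_2$. Its *shear* is

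$$\sigma=\nu_1^\top\Sigma(x_0)\nu_1-\nu_2^\top\Sigma(x_0)\nu_2.$$

It is *transverse* if $x_0\ne0$ and both vectors are orthogonal to $f(x_0)$.

Positive shear creates a time window in which the ball can already be flattened along $\nu_2$ but cannot yet be collapsed along $\nu_1$. The obstacles will close in and braid during that window.

**Theorem 2.** Let $f$ have a frame at $x_0$ with shear $\sigma>k\ge0$, and let $\gamma$ be an envelope. There are $r,t_1>0$ such that, for every sufficiently small $\eta>0$, the following hold for the ball $B(x_0,\eta r)$ and the envelope $\eta\gamma$.

**(a)** There are constants $a,C>0$ and unsafe sets $\mathcal U_N$, $N\ge1$, as follows. Each instance has a witness that is smooth in $x$, has clearance $a/N$, satisfies $\|\nabla_x\delta\|\le CN$, and vanishes for $t\ge t_1$. Yet every safe $k$-admissible controller satisfies

$$\Lambda(t_1)\ge a\,\lambda^N/N.$$

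**(b)** For every continuous $\Omega:[t_1,\infty)\to(0,\infty)$, there is an unsafe set for which the instance is strictly feasible and every safe $k$-admissible controller satisfies

$$\Lambda(t)\ge\Omega(t)\qquad\text{for all }t\ge t_1.$$

In particular, for $\Omega\equiv1$, no such controller is IES from $\mathcal X_0$.

If the frame is transverse, all these unsafe sets can be taken static. The sets in (a) then stay away from the origin, while the set in (b) has the origin on its boundary.

*Proof.* We treat the moving and static cases together. We will take $r,\eta\le1$. By (3), there is then a fixed ball $\mathcal B$ that contains the unit neighborhood of every admissible trajectory, and these trajectories have speed at most some $V$.

**Step 1: Coordinates along the nominal flow.** We define a clock $s(x,t)$. In the moving case, let $s=t$. When computing $\Phi$ in this case, cut $f$ off outside a neighborhood of $\mathcal B$, so that the flow is complete.

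In the static case, $\langle f(x),x\rangle\le-c|x|^2$ shows that every nonzero nominal orbit crosses the sphere $|x|=|x_0|$ exactly once, transversally. Let $s(x)$ be the signed time since this crossing. It is smooth for $x\ne0$, and $s(x)\to+\infty$ exactly when $x\to0$. We set $s(0)=+\infty$.

In both cases, define $\Pi=(\Pi_1,\Pi_2)$ by

$$\Pi_i=\langle\nu_i,\Phi_{-s}(x)-x_0\rangle.$$

Along (1),

$$\dot\Pi=\nabla_x\Pi\,\delta,\qquad \dot s=1+\langle\nabla_xs,\delta\rangle. \tag{7}$$

At $(x_0,0)$ we have $s=0$, $\Pi=0$ and $\nabla_x\Pi_i=\nu_i$. In the static case, the last identity uses $\nu_i\perp f(x_0)$.

For some $\varepsilon_*\in(0,1)$, there is a smooth $n\times2$ matrix function $J$ on $\{|\Pi|<3\varepsilon_*\}$ with

$$\nabla_x\Pi\,J=I,\qquad (\nabla_xs)^\top J=0.$$

In the moving case, this holds because $\nabla_x\Pi$ has rank two and $\nabla_xs=0$. In the static case, the affine space $\{y:\langle\nu_i,y-x_0\rangle=0,\ i=1,2\}$ contains the inward direction $f(x_0)$. It therefore meets the sphere transversally, as do its small translates. Hence $\nabla_x(\Pi,s)$ has rank three where $\Pi$ is small, and $J$ can be read from its right inverse.

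By compactness, there is a continuous nondecreasing $M\ge1$ such that $M(s_*)$ bounds the $(x,t)$-derivatives of $\Pi$ and $s$ on $\{x\in\mathcal B,\ s\le s_*\}$. We also let it bound $\|J\|$ on the part of this set where $|\Pi|\le2\varepsilon_*$.

**Step 2: The time window.** Let $p_i(t)=\nabla_x\Pi_i(x_c(t),t)$. Since $\Pi$ is constant along nominal solutions, $p_i(t)=\nabla_x\Phi_t(x_0)^{-\top}\nu_i$. Hence $|p_i(t)|=1+O(t)$ and

$$|p_2(t)|-|p_1(t)|=\sigma t+O(t^2).$$

For small $T>0$, set $r=\int_0^T\gamma|p_2|$, and form $\gamma_k$ from $r$ and $\gamma$ by (2). Uniformly on $[0,T]$, we have $r-\int_0^t\gamma=\gamma(0)(T-t)+o(T)$. Therefore

$$r-\int_0^T\gamma_k|p_1|=\tfrac12(\sigma-k)\gamma(0)T^2+o(T^2).$$

Fix $T$ so small that this is positive and $r\le1$. Write $s_j=T+jd$ and $t_1=s_5$. For small $d>0$, we can choose $r_1$ and a continuous function $b_0$, with $0\le b_0<\gamma$ and $b_0=0$ on $[s_1,\infty)$, such that

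$$\int_0^{t_1}\gamma_k|p_1|<r_1<r<\int_0^{s_1}b_0|p_2|. \tag{8}$$

**Step 3: Estimates for every admissible controller.** For the ball $\mathcal X_0=B(x_0,\eta r)$ and the envelope $\eta\gamma$, admissibility means $|\delta|\le\eta\gamma_k$. By (3), $|\varphi(t;x)-x_c(t)|=O(\eta)$, uniformly in $t\ge0$, in $x\in\mathcal X_0$ and in the controller. For small $\eta$, (7) then gives

$$|\Pi|\le\tfrac18,\qquad |s-t|<\tfrac d2,\qquad \dot s>0\qquad\text{for }0\le t\le t_1. \tag{9}$$

Let $x_\pm=x_0\pm\eta r_1\nu_1$, which are interior points of $\mathcal X_0$. Along their trajectories, up to time $t_1$,

$$\pm\Pi_1\ge\eta\Big(r_1-\int_0^{t_1}\gamma_k|p_1|\Big)-O(\eta^2).$$

By (8), for small $\eta$ there is $\varepsilon_0\in(0,\varepsilon_*)$, independent of the controller, with

$$\pm\Pi_1(\varphi(t;x_\pm),t)\ge\varepsilon_0\qquad\text{for }0\le t\le t_1. \tag{10}$$

We are free to decrease $\varepsilon_0$ later.

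For $t\ge t_1$, let $S(t)$ be the infimum of $s$ over all admissible trajectories from $\mathcal X_0$ at times at least $t$. Then

$$S\text{ is nondecreasing},\qquad S(t_1)\ge s_4,\qquad S(t)\to\infty. \tag{11}$$

This is immediate when $s=t$. In the static case, the compact set $\{x_c(t):t\ge t_1\}\cup\{0\}$ is disjoint from the closed set $\{s\le s_4\}$, which gives the middle claim for small $\eta$. The last claim follows from uniform convergence to the origin.

**Step 4: The unsafe sets.** Choose a continuous $m:[s_3,\infty)\to(0,1]$ such that

$$(2+\sup|w|)\,M(s)\,m(s)\le\eta\gamma(t)/2\qquad\text{whenever }|t-s|\le d. \tag{12}$$

We will choose a smooth nonincreasing scale $\varepsilon(s)>0$ and a smooth nondecreasing phase $\theta(s)$, both constant near $s_3$, that satisfy

$$|\varepsilon'|+\varepsilon\theta'\le m\qquad\text{for }s\ge s_3. \tag{13}$$

For $s\le s_3$, put $\theta=0$. Put $\varepsilon=1$ for $s\le s_2$, and interpolate on $[s_2,s_3]$, by a fixed smooth step, to a value $\varepsilon_3\le\varepsilon_0$. For $s\ge s_3$, make the following choices.

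- For (a), take $\varepsilon=\varepsilon_0/N$ and $\theta=N\theta_1(s)$, where $\theta_1$ is a fixed smooth step from $0$ to $1$ inside $(s_3,s_4)$. If $\varepsilon_0$ is small, (13) holds for every $N$.
- For (b), take $\varepsilon=\varepsilon_0z^2$ and $\theta=1/z-1$, where $z(s)=\int_s^\infty\omega$. Here $\omega\ge0$ is smooth on $[s_3,\infty)$, vanishes near $s_3$, is positive on $[s_4,\infty)$, and has integral $1$. Then (13) holds if $3\varepsilon_0\omega\le m$.

In (b), take $3\varepsilon_0<\int_{s_3}^{s_4}m$. Almost all the mass of $\omega$ can then be placed in $[s_3,s_4]$, and its tail can be as small as we wish. Thus *$z$ can be made smaller on $[s_4,\infty)$ than any prescribed positive nonincreasing function*. We make this choice in Step 7.

Define

$$\Psi=(\xi,\theta)=\big(\Pi/\varepsilon(s),\,\theta(s)\big),\qquad \mathcal U=\{(x,t):\operatorname{dist}(\xi,E_\theta)<\tfrac1{16}\}.$$

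For (a), intersect this set with $\{s<s_6\}$ to obtain $\mathcal U_N$. In the static case, these sets do not depend on $t$ and exclude $x=0$. The set in (b) contains points with arbitrarily large $s$, so the origin is on its boundary.

**Step 5: A witness.** We use $\delta=\delta_1+\delta_2$. The first term flattens the ball:

$$\delta_1=-\eta\,b_0(t)\,\psi(8\Pi_2/\varepsilon_3)\,\frac{\nabla_x\Pi_2}{|\nabla_x\Pi_2|}.$$

It is cut off outside a fixed tube about $x_c$ in which $\nabla_x\Pi_2\ne0$.

The second term follows the obstacles. It vanishes for $s<s_3$, and otherwise

$$\delta_2=J\big[\varepsilon'\chi(\xi)\,\xi+\varepsilon\theta'\,w(\xi,\theta)\big],$$

where the cutoff $\chi$ equals $1$ on $\{|\xi|\le1\}$ and $0$ on $\{|\xi|\ge2\}$. We multiply $\delta_2$ by two more cutoffs. One is supported in $\mathcal B$ and equals $1$ on all admissible trajectories. The other is supported in $\{|t-s|<d\}$ and equals $1$ on $\{|t-s|\le d/2\}$.

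Both terms are smooth in $x$, and they act at different times. By (12) and (13),

$$|\delta|\le\eta\max\{b_0,\gamma/2\}<\eta\gamma,$$

so Step 3 applies. Since $\dot s=1$ after time $s_1$, the bound $|s-t|<d/2$ holds forever. In particular, no trajectory reaches the origin in the static case.

We claim that $\operatorname{dist}(\xi,E_\theta)\ge1/8$ along every trajectory from $\mathcal X_0$. Under $\delta_1$, the quantity $|\Pi_2|$ is nonincreasing, and it starts at no more than $\eta r+O(\eta^2)$. If it stayed above $\varepsilon_3/8$ on $[0,s_1]$, it would fall by $\eta\int_0^{s_1}b_0|p_2|+O(\eta^2)$. By (8), this is impossible for small $\eta$, independently of $\varepsilon_3$. Thus $|\Pi_2|\le\varepsilon_3/8$ from time $s_1$ until $s=s_3$. Together with (9), this gives $|\xi_2|\le1/8$ whenever $s\le s_3$, which proves the claim up to that point.

For $s\ge s_3$, (7) gives

$$\dot\xi=\theta'w(\xi,\theta)+\frac{\varepsilon'}{\varepsilon}\big(\chi(\xi)-1\big)\xi.$$

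The unit circle consists of equilibria, so it is never crossed. Points outside it are at distance at least $1/4$ from $E_\theta$. Points inside it move by $h_\theta$, so they stay out of the open discs of radius $1/8$ about $E_\theta$. The claim follows, and $\delta$ is a witness.

In case (a), $\delta$ vanishes for $t\ge t_1$. Before the cutoffs,

$$\delta_2=\varepsilon_0\theta_1'(s)\,J\,w\big(N\Pi/\varepsilon_0,\,N\theta_1(s)\big),$$

and $1/\varepsilon_3=O(N)$, so $\|\nabla_x\delta\|\le CN$. Likewise, the function $\min\{\operatorname{dist}(\xi,E_\theta),1/8\}$ has local Lipschitz constant $O(N)$ in $x$ on $\{x\in\mathcal B,\ s\le s_6+1\}$. It equals $1/8$ on the witness trajectories and is below $1/16$ on $\mathcal U_N$. This gives clearance $a/N$.

**Step 6: Every safe controller is caught.** Fix any safe $k$-admissible controller, and let $\Gamma$ be the segment from $x_-$ to $x_+$. We consider times up to $t=t_1$ in (a), and up to any $t\ge t_1$ in (b).

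The map $\Psi$ is defined along all trajectories from $\Gamma$. This needs an argument only in the static case of (b). There, $\varphi(t;\cdot)$ is an open map on the interior of $\mathcal X_0$. If it sent a point of $\Gamma$ to the origin, it would send nearby points into $\mathcal U$. Safety also implies that $\Psi$ takes values in $W$ along these trajectories. In (a), this uses $s<s_6$, which follows from (9).

Let $\alpha_t$ be the path $x\mapsto\Psi(\varphi(t;x),t)$, $x\in\Gamma$. The flow gives a homotopy in $W$, with fixed endpoints, from $\alpha_{t_1}$ to the following path: go backward along the image of the trajectory of $x_-$, then along $\alpha_0$, then forward along the image of the trajectory of $x_+$.

By (9), each of these two trajectories crosses $s=s_3$ exactly once. By (10), their parts with $s\ge s_3$ lie in $\{\xi_1\le-1\}$ and $\{\xi_1\ge1\}$, respectively. The rest of the path lies at $\theta=0$, and it meets the axis $\xi_1=0$ only along $\alpha_0$, where $|\xi|\le1/8$. It therefore lies in

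$$\mathbb R^2\setminus\{\xi_1=0,\ |\xi_2|\ge\tfrac14\},$$

which is star-shaped and disjoint from $E$. Hence $\alpha_{t_1}$ is homotopic to the diameter of Lemma 2, preceded and followed by paths in $\{|\xi|\ge1\}$. These two paths have $\mathcal I=0$, so

$$\mathcal I(\alpha_{t_1})=2. \tag{14}$$

**Step 7: Conclusion.** Where $s\ge s_3$ and $|\xi|\le1$, (13) gives

$$|d\xi|+|d\theta|\le\frac{2M(s)}{\varepsilon(s)}\,|d(x,t)|.$$

By Lemma 2, a path of length $L$ in $\{x\in\mathcal B,\ s\ge s_3\}$ whose image lies in $W$ satisfies

$$\mathcal I\le L\sup Q(s),\qquad Q(s):=\frac{2C_0M(s)\,\lambda^{-\theta(s)}}{\varepsilon(s)}, \tag{15}$$

with the supremum taken along the path. The curve $\varphi(t;\Gamma)$ has length at most $2\eta r\Lambda(t)$.

For (a), this curve lies in $\{s_4<s<s_6\}$ at time $t_1$. Then (14) and (15) give

$$2\le2\eta r\,\Lambda(t_1)\cdot2C_0M(s_6)\,N\lambda^{-N}/\varepsilon_0,$$

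which is the required bound after decreasing $a$.

For (b), choose a positive continuous function $y$ on $[t_1,\infty)$ with

$$2(V+1)\int_{t_1}^\infty y\le1,\qquad 2\eta r\,y(t)\,\Omega(t)\le1.$$

By (11), the function

$$Y(s)=\min\big\{1,\ \inf\{y(t):t\ge t_1,\ S(t)\le s\}\big\}$$

is positive and nonincreasing. It does not depend on $z$. Since $\lambda^{-\theta}(1+\theta)^3$ is bounded, we have $Q\le C_1Mz$ with $C_1$ independent of $z$. As permitted in Step 4, choose $z\le Y/(C_1M)$ on $[s_4,\infty)$. Then $Q(s)\le y(t)$ along every admissible trajectory at every time $t\ge t_1$.

Applying (15) infinitesimally, the trajectories of $x_\pm$ after time $t_1$ contribute at most $2(V+1)\int_{t_1}^\infty y\le1$ to $\mathcal I$. Homotopy invariance and subadditivity now turn (14) into

$$1\le\mathcal I(\alpha_t)\le2\eta r\,\Lambda(t)\,y(t).$$

Hence $\Lambda(t)\ge\Omega(t)$ for all $t\ge t_1$. ∎

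**Remark 1.** Applied to the witness in (a), estimate (4) gives overshoot at most $e^{Ct_1N}$. The infimal overshoot over all safe $k$-admissible controllers for $\mathcal U_N$ is therefore $e^{\Theta(N)}$. Thus the exponential dependence on the Jacobian integral in [1, Proposition 1] is unavoidable even after optimizing the controller. In (b) with $\Omega\equiv1$, no safe $k$-admissible controller meets all the hypotheses of [1, Corollary 1] on a set containing $\mathcal X_0$, since they imply IES.

For linear systems, the two theorems meet.

**Corollary 1.** Let $f(x)=Ax$, and let $-\bar c\le-c<0$ be the extreme eigenvalues of $(A+A^\top)/2$. Fix any envelope $\gamma$.

1. If $k\ge\bar c-c$, every strictly feasible instance has a safe $k$-admissible controller with overshoot $1$.
2. If $0\le k<\bar c-c$, both conclusions of Theorem 2 hold for some ball and for the envelope $\gamma$ itself. If $n\ge3$, the unsafe sets can be static.

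*Proof.* The first claim is Theorem 1. For the second, take unit eigenvectors $\nu_1,\nu_2$ for $-c,-\bar c$. Their shear is $\bar c-c$ at every point. If $n\ge3$, choose a unit vector $\nu_3$ orthogonal to both. The frame is then transverse at $x_0=A^{-1}\nu_3$. Apply Theorem 2 and dilate space by $1/\eta$. This preserves $A$ and $\Lambda$, and it restores the envelope $\gamma$. ∎

With no reserve, we can classify nonlinear fields as well.

**Corollary 2.** Under Assumption 1, with moving unsafe sets allowed, the following are equivalent.

1. Every strictly feasible instance has a safe $0$-admissible controller that is IES from $\mathcal X_0$.
2. Every strictly feasible instance has a safe $0$-admissible controller whose closed loop is infinitesimally contracting.
3. The field is $f(x)=Ax$, where $A+A^\top$ is a negative multiple of $I$.

*Proof.* Theorem 1 with $\bar c=c$ shows that 3 implies 2, and 2 implies 1. If 1 holds, Theorem 2(b) excludes positive shear at every point. Hence $\Sigma(x)=\phi(x)I$ for a scalar function $\phi\le-c$.

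The rest is the classical argument for conformal vector fields. For $i\ne j$,

$$\partial_j^2\phi=\partial_j^2\partial_if_i=-\partial_i^2\partial_jf_j=-\partial_i^2\phi.$$

Summing over pairs shows that $\phi$ is harmonic. It is bounded above, so it is constant by Liouville's theorem. The field $f(x)-\phi x$ has a skew-symmetric Jacobian, so it is affine. Since $f(0)=0$, statement 3 follows. ∎

### C. Example

The nominal field used in the example of [1] is

$$f(x)=\begin{bmatrix}-2x_1+x_2-\sin x_1\\-2x_2-x_1+\cos x_2-1\end{bmatrix}.$$

Its symmetric Jacobian is $\Sigma(x)=\operatorname{diag}(-2-\cos x_1,\,-2-\sin x_2)$, so Theorem 1 applies with $c=1$ and $\bar c=3$. At $x_0=(\pi,\pi/2)$, the coordinate frame has shear $2$.

With full actuation and moving unsafe sets, the critical coefficient for this field is therefore exactly $2$. For $k\ge2$, every strictly feasible instance has a safe contracting solution. For each $k<2$, some strictly feasible instance has no safe $k$-admissible IES solution. This is consistent with the simulation in [1], which concerns convergence past one static obstacle.

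## V. Conclusion

We determined when a safe vanishing controller for a fully actuated linear contractive system can always be replaced by one that preserves IES. The critical reserve coefficient is the spread of the nominal contraction rates, for moving obstacles when $n\ge2$ and for static obstacles when $n\ge3$. At that value the overshoot can be $1$, while below it IES can be impossible.

Three questions remain open. For general nonlinear fields and moving obstacles, our results only place the critical coefficient between the supremum of the shear and $\bar c-c$. Our lower bounds do not cover static obstacles in the plane. They also rely on continuous dependence on the initial state, so they do not apply to hybrid controllers that split the initial ball.
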